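# Stability of Spectral Graph Neural Networks Without Counting Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Wang (2025) bound the uniform transductive stability of spectral graph neural networks (GNNs) on the multi-class contextual stochastic block model by expanding gradient moments over walks. This paper gives a short proof of their theorem that counts no walks. Their bound has the form $\gamma=r\beta$, where $r$ contains a product of two Lipschitz constants. By following one line segment in parameter space, we show that this product already controls the squared gradient norm. Hence $\beta$ can be taken to depend only on the two bounds on the parameters, for every graph and every exchange of a training node with a test node. Symmetry among nodes of the same class then yields the block model formula, with explicit constants and without its walk term. We also recover their generalization error bound and their two-class stability bound.

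## 1 Introduction

Stability explains generalization by showing that no single training example has much influence on the trained model (Bousquet & Elisseeff, 2002). In node classification, the relevant perturbation exchanges a labelled node with an unlabelled one while the graph stays fixed (El-Yaniv & Pechyony, 2006). We study this perturbation for the spectral GNN

$$\Psi(M,X)=\operatorname{softmax}\Big(\sum_{k=0}^K\theta_kT_k(M)XW\Big),\tag{1}$$

with graph matrix $M$, features $X$, basis polynomials $T_k$, and trainable parameters $\Theta=(\theta_0,\dots,\theta_K)$ and $W$.

The main result of Liu & Wang (2025), hereafter LW, is their Theorem 8. It gives stability $\gamma=r\beta$ on the contextual stochastic block model (cSBM), where $\beta$ consists of a prediction error term, a feature moment term and a sum over expected walk counts. Most of their proof concerns the last term. This suggests a question: *does the theorem require any information about walks?* We show that it does not.

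**Contributions.**

- We prove stability $\gamma=r\beta_0$ on every graph, with the same $r$ as LW and an explicit constant $\beta_0$ (Theorem 6). The proof is deterministic.
- We deduce the main theorem of LW, together with the gradient norm bound that their proof aims at (Theorem 8). Neither sparsity nor a restriction on $K$ is needed.
- We recover their generalization error bound (Theorem 9) and their two-class stability bound (Corollary 10).

Complete proofs are in the appendices.

## 2 Related Works

**Previous work.** Hardt et al. (2016) bound stability by tracking the distance between two optimization trajectories. Cong et al. (2021, Lemma 1) give the full-batch transductive version, which is the origin of the factor $r$. Verma & Zhang (2019) relate stability to the spectral norm of the graph filter. Martirosyan et al. (2026) bound the Gaussian complexity of spectral GNNs through the total energy of the filtered features, and our Lemma 13 starts from an energy estimate of that kind. The passage from stability to generalization is due to El-Yaniv & Pechyony (2006), with a simpler proof by Cortes et al. (2009). Appendix C follows the latter argument and is not new.

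**Our work.** The closest work is LW. We retain the trajectory recursion, the softmax gradient formula and, for the gradient bound only, Markov's inequality. The new step is Lemma 12, which we have not seen elsewhere. Table 1 compares the two proofs.

| Step | LW | This paper |
|---|---|---|
| Route to stability | Gradient moments and a tail bound | One deterministic inequality |
| Filtered features | Expansion over pairs of walks | Symmetry within a class |
| Random degrees | Replaced by the mean degree | $\lVert\tilde A\rVert_{\rm op}\le1$ |
| Dependent walk counts | Treated as independent | Do not appear |

Table 1: Ingredients of the two proofs of Theorem 8.

## 3 Problem Setup

Vectors are rows, and $\|\cdot\|$ is the Euclidean or Frobenius norm. There are $n$ nodes and $C\ge2$ classes. We identify a label $y_i$ with its one-hot vector.

In $G\sim cSBM(n,f,\Pi,Q)$, the labels are independent and uniform. Given the labels, all edges and feature vectors are independent. The edge $\{v_i,v_j\}$ is present with probability $Q_{y_iy_j}$. The feature $x_i\in\mathbb R^f$ has the continuous distribution $\Pi_{y_i}$, with mean $\pi_{y_i}$ and covariance $\Sigma_{y_i}$.

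On this model we take $M=\tilde A=D^{-1/2}AD^{-1/2}$, with zero rows and columns at isolated nodes. This also covers polynomials in the normalized Laplacian $I-\tilde A$. Put $\Lambda=\max_k\max_{|x|\le1}|T_k(x)|$. The proof in LW uses $T_k(x)=x^k$, for which $\Lambda=1$.

Write $\tau=(\Theta,W)$, where $W\in\mathbb R^{f\times C}$. Let $\hat y_i(\tau)$ be row $i$ of (1), and let
$$\ell_i(\tau)=\ell(y_i,\hat y_i(\tau))=-\log\langle y_i,\hat y_i(\tau)\rangle$$
be the cross-entropy loss. For a training set $S$ of $m$ nodes, $1\le m<n$, let $\mathcal L_S$ and $\mathcal L_{S^c}$ be the mean losses on $S$ and on its complement. As in the proofs of LW, the trained parameter $\tau_S$ is the $T$-th iterate of
$$\tau^{t+1}=\tau^t-\eta\nabla\mathcal L_S(\tau^t),$$
started from a point that does not depend on $S$.

### 3.1 Assumptions

We use the assumptions of LW, with their numbering. For $B_\Theta,B_W>0$, the parameter domain is the convex set
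$$\mathcal B=\{(\Theta,W):\ \|\Theta\|_\infty\le B_\Theta,\ \|W\|\le B_W\}.$$
The conditions concern all parameters in $\mathcal B$ and the predictions they produce. The constants in Assumptions 1 and 2 may depend on the realized graph and features.

**Assumption 1** (Lipschitz Continuity and Smoothness). For each $i$, the map $\tau\mapsto\hat y_i$ is $\mathrm{Lip}(\Psi)$-Lipschitz, and its Jacobian is $\mathrm{Smt}(\Psi)$-Lipschitz. The map $\hat y_i\mapsto\ell(y_i,\hat y_i)$ is $\mathrm{Lip}(\ell)$-Lipschitz, and its gradient is $\mathrm{Smt}(\ell)$-Lipschitz.

**Assumption 2** (Bounded Gradients). $\|\nabla_{\hat y_i}\ell\|\le\beta_1$ and $\|\nabla_\tau\hat y_i\|\le\beta_2$.

**Assumption 3** (Bounded Sample Loss). $\ell_i\le B_\ell$.

**Assumption 4** (Bounded Parameters). The iterates stay in $\mathcal B$.

Following LW, set
$$\alpha_1=\mathrm{Lip}(\ell)\mathrm{Lip}(\Psi),\qquad \alpha_2=\mathrm{Smt}(\Psi)\beta_1+\mathrm{Smt}(\ell)\mathrm{Lip}(\Psi)\beta_2,$$
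$$r=\frac{2\eta\alpha_1}{m}\sum_{t=1}^T(1+\eta\alpha_2)^{t-1}.$$

## 4 General Results

We first treat an arbitrary graph, then the cSBM, and finally the generalization error.

**Definition 5** ($\gamma$-Uniform Transductive Stability). Let $S^{ij}=(S\setminus\{i\})\cup\{j\}$. We call $\Psi$ *$\gamma$-stable* if
$$|\ell_v(\tau_S)-\ell_v(\tau_{S^{ij}})|\le\gamma$$
for every training set $S$ of size $m$, all $i\in S$ and $j\notin S$, and every node $v$.

**Theorem 6** (Stability on Every Graph). *Under Assumptions 1, 2 and 4, for any graph matrix, features, labels and polynomial basis, $\Psi$ is $r\beta_0$-stable, where*
$$\beta_0=\frac4{B_W}+\frac{4B_W}{B_\Theta^2}.$$

*Proof sketch.* Let $\rho$ be the largest norm of a filtered feature vector. Gradients are $O(\rho)$, so the trajectory recursion gives a stability bound proportional to $\rho^2$. On the other hand, $\mathrm{Lip}(\Psi)$ is at least of order $\rho$, and $\mathrm{Lip}(\ell)$ is at least of order $e^{B_W\rho}$. Thus $\rho^2=O(\alpha_1)$. Appendix A has the details. $\square$

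*Remark.* The recursion alone gives $\gamma=r\beta_1\beta_2$, but $\beta_1\beta_2$ depends on the data and can diverge with $n$. The constant $\beta_0$ has no such dependence.

To state the cSBM bound with explicit constants, we need one more quantity.

**Definition 7** (Energy Ratio). Let $\Gamma_c=\pi_c^\top\pi_c+\Sigma_c$ and $s_c=\operatorname{Tr}\Gamma_c>0$, and let $n_c$ be the size of class $c$. The energy ratio of $v_i$ is
$$\kappa_i=\frac{\sum_c n_cs_c}{n_{y_i}s_{y_i}}.$$

**Theorem 8** (Main Theorem). *Let $G\sim cSBM(n,f,\Pi,Q)$, condition on the labels, and suppose that Assumptions 1, 2 and 4 hold. Fix a node $v_i$ and $\epsilon\in(0,1)$. Let $\hat y_i$ be evaluated at any parameter in $\mathcal B$, possibly data-dependent, such as a training iterate. Put $L=(K+1)\Lambda B_\Theta$ and*
$$\beta=\frac{4\beta_0}{\epsilon}\Big[\mathbb E\|\hat y_i-y_i\|^2+B_W^2L^2\kappa_i\sqrt f\,\big\|\pi_{y_i}^\top\pi_{y_i}+\Sigma_{y_i}\big\|\Big].\tag{2}$$
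*Then:*

*(a) $\Psi$ is $r\beta$-stable with probability one.*

*(b) With probability at least $1-\epsilon/4$, we have $\sup_{\tau\in\mathcal B}\|\nabla\ell_i(\tau)\|\le\beta$.*

*In particular, for fixed $\Pi$ and $n\to\infty$, both conclusions hold with probability at least $1-\epsilon$ for*
$$\beta=\frac1\epsilon\Bigg[O\big(\mathbb E\|\hat y_i-y_i\|^2\big)+O\big(\|\pi_{y_i}^\top\pi_{y_i}+\Sigma_{y_i}\|\big)+O\Bigg(\sum_{k=1}^K\sum_{j=1}^n\mathbb E[A^k_{ij}]\Big\|\sum_{t=1}^n\mathbb E[A^k_{it}]\pi_{y_j}^\top\pi_{y_t}+\mathbb E[A^k_{ij}]\Sigma_{y_j}\Big\|\Bigg)\Bigg].\tag{3}$$

Stability with the value (3) is Theorem 8 of LW.

*Proof sketch.* A node has either large logits or a large prediction error. The bracket in (2) is therefore at least $1/4$, so $\beta\ge\beta_0$ and Theorem 6 applies. Appendix B has the details and the proof of (b). $\square$

*Remark.* The implied constants in (3) do not involve $Q$, $m$, $T$, $\eta$ or the constants of Assumptions 1 and 2. They depend on the architecture and, through the ratios $s_c/s_{c'}$, on $\Pi$. Appendix B.3 shows that the dependence on $\Pi$ can be removed from (a) when the average degree is bounded, and that it cannot be removed from (b).

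The next statement is Theorem 9 of LW.

**Theorem 9** (Generalization Error Bound). *Let $S$ be uniform among sets of size $m$ and independent of the graph. Put $q=n-m$ and $\Omega=q^2\sum_{j=q+1}^nj^{-2}$. Suppose that Assumption 3 holds and that $\Psi$ is $\gamma$-stable with probability at least $1-\epsilon$. For $\delta\in(0,1)$, with probability at least $(1-\epsilon)(1-\delta)$,*
$$\mathcal L_{S^c}(\tau_S)-\mathcal L_S(\tau_S)\le\gamma+\Big(2\gamma+\Big(\frac1q+\frac1m\Big)(B_\ell-\gamma)\Big)\sqrt{2\Omega\log\frac1\delta}.$$

*Remark.* This theorem needs stability for all exchanges at once, which a gradient tail bound at one node does not supply. Theorem 6 supplies it, with $\gamma=r\beta_0$ and $\epsilon=0$. The proof is in Appendix C.

## 5 Further Analysis

LW also consider two classes with features $x_i\sim\mathcal N(\pm\sqrt{\mu/n}\,u,I_f/f)$, for a given vector $u$. Both classes then have $s_c=s:=1+\mu\|u\|^2/n$, and $\kappa_i=n/n_{y_i}$ tends to $2$ in probability.

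**Corollary 10.** *In this model, under the hypotheses of Theorem 8, $\Psi$ is $r\beta$-stable with probability one for*
$$\beta=2\beta_0\,e^{3B_WL\sqrt{\kappa_is}}\;\mathbb E\|\hat y_i-y_i\|^2.$$

*Remark.* For a fixed architecture and bounded $s$, this is $O(\mathbb E\|\hat y_i-y_i\|^2)$ with probability tending to one. It implies Theorem 13 of LW, whose bound has an additional factor $1/\epsilon$ and additional nonnegative walk moments. The proof is in Appendix D.

## 6 Conclusion, Limitations, and Future Work

The stability theorem of LW follows from an upper bound on gradients, a lower bound on $\alpha_1$, and the usual trajectory recursion. The random graph is needed only to express $\beta$ in their form and to bound the gradient at a given node.

The argument works because $r$ is large: $\alpha_1$ is exponential in the largest attainable logit. The factor $r$ also depends on the graph, so a constant $\beta_0$ does not mean that generalization is independent of the graph. We make no claim about the monotonicity statements of LW (their Theorems 14 and 15 and Proposition 16). The sharper intermediate bound (4) below may be a better starting point for studying the effect of homophily.

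## A Stability and Gradient

### A.1 Lemmas for Theorem 6

Let $H_i$ be the $(K+1)\times f$ matrix whose $k$-th row is row $i$ of $T_k(M)X$. The logits of $v_i$ are $z_i=\Theta H_iW$. Put
$$\rho_i=\max_{\|\Theta\|_\infty\le B_\Theta}\|\Theta H_i\|,\qquad e_i=\hat y_i-y_i,\qquad b=1+B_W^2/B_\Theta^2.$$
Then $\beta_0=4b/B_W$, and $\|z_i\|\le B_W\rho_i$ on $\mathcal B$.

**Lemma 11.** *On $\mathcal B$, we have $\|\nabla\ell_i\|\le g_i:=\sqrt{2b}\,\rho_i$.*

*Proof.* Since $\ell_i=\log\sum_c\exp(z_{ic})-\langle z_i,y_i\rangle$, its gradient in $z_i$ is $e_i$. Hence
$$\nabla_W\ell_i=(\Theta H_i)^\top e_i,\qquad\nabla_\Theta\ell_i=e_iW^\top H_i^\top.$$
As a difference of two probability vectors, $e_i$ satisfies $\|e_i\|^2\le2$. The cube $\|\Theta\|_\infty\le B_\Theta$ contains the Euclidean ball of radius $B_\Theta$, so $\|H_i\|_{\rm op}\le\rho_i/B_\Theta$. The squared norms of the two gradients are thus at most $2\rho_i^2$ and $2\rho_i^2B_W^2/B_\Theta^2$. $\square$

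**Lemma 12.** *Under Assumption 1, $\alpha_1\ge B_W\rho_i^2/2$ for every $i$. Equivalently, $g_i^2\le\beta_0\alpha_1$.*

*Proof.* We may assume $\rho=\rho_i>0$. Fix an admissible $\Theta$ with $\|\Theta H_i\|=\rho$, and follow the segment
$$W(t)=-\frac t\rho(\Theta H_i)^\top y_i,\qquad0\le t\le B_W.$$
It has unit speed, stays in $\mathcal B$, and gives $z_i=-t\rho\,y_i$. The true class receives probability
$$p(t)=\frac1{1+(C-1)e^{t\rho}},$$
and the other classes share the remainder equally. Thus $\ell_i=-\log p(t)$ and
$$\|\hat y_i(t)-\hat y_i(t')\|=a\,|p(t)-p(t')|,\qquad a=\sqrt{C/(C-1)}.$$
Difference quotients at $t=0$ and at $t=B_W$, respectively, give
$$\mathrm{Lip}(\Psi)\ge a|p'(0)|=\frac{a(C-1)\rho}{C^2},\qquad \mathrm{Lip}(\ell)\ge\frac1{a\,p(B_W)}\ge\frac{(C-1)e^{B_W\rho}}a.$$
Multiplying, and using $C\ge2$ and $e^x\ge2x$, we obtain $\alpha_1\ge\frac14\rho e^{B_W\rho}\ge\frac12B_W\rho^2$. $\square$

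### A.2 Proof of Theorem 6

Write $\nabla\ell_v=wJ$, where $w=\nabla_{\hat y_v}\ell$ and $J$ is the Jacobian of $\hat y_v$. The identity $wJ-w'J'=w(J-J')+(w-w')J'$ and Assumptions 1 and 2 show that $\nabla\ell_v$ is $\alpha_2$-Lipschitz.

Let $\Delta_t$ be the distance between the $t$-th iterates for $S$ and for $S^{ij}$. The two updates have $m-1$ nodes in common. Applying smoothness to those nodes and Lemma 11 to the other two gives
$$\Delta_0=0,\qquad\Delta_{t+1}\le(1+\eta\alpha_2)\Delta_t+\frac\eta m(g_i+g_j).$$
Since $\mathcal B$ is convex, Lemma 11 also makes $\ell_v$ a $g_v$-Lipschitz function on $\mathcal B$. Therefore
$$|\ell_v(\tau_S)-\ell_v(\tau_{S^{ij}})|\le g_v\Delta_T\le\frac{\eta\,g_v(g_i+g_j)}m\sum_{t=1}^T(1+\eta\alpha_2)^{t-1}.\tag{4}$$
By Lemma 12, $g_v(g_i+g_j)\le2\beta_0\alpha_1$. The right side is thus at most $r\beta_0$. $\square$

## B Stability on General Multi-Class cSBM

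Expectations in this appendix are conditional on the labels.

### B.1 A Lemma for Theorem 8

**Lemma 13.** $\mathbb E\rho_i^2\le L^2\kappa_is_{y_i}$.

*Proof.* For any vector $\xi$, summing over ordered pairs of adjacent nodes gives
$$|\xi\tilde A\xi^\top|\le\frac12\sum_{j\sim l}\Big(\frac{\xi_j^2}{D_{jj}}+\frac{\xi_l^2}{D_{ll}}\Big)\le\|\xi\|^2.$$
So the symmetric matrix $\tilde A$ has spectrum in $[-1,1]$, and $\|T_k(\tilde A)\|_{\rm op}\le\Lambda$. By Cauchy–Schwarz,
$$\sum_j\rho_j^2\le(K+1)B_\Theta^2\sum_j\|H_j\|^2=(K+1)B_\Theta^2\sum_k\|T_k(\tilde A)X\|^2\le L^2\|X\|^2.$$
Interchanging two nodes of the same class preserves the law of $(A,X)$ and interchanges their values of $\rho$. Hence
$$n_{y_i}\mathbb E\rho_i^2\le L^2\,\mathbb E\|X\|^2=L^2\sum_cn_cs_c.\qquad\square$$

### B.2 Proof of Theorem 8

Let $N$ be the bracket in (2), so that $\beta=4\beta_0N/\epsilon$. Since $s_c=\operatorname{Tr}\Gamma_c\le\sqrt f\,\|\Gamma_c\|$, Lemma 13 gives
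$$N\ge\mathbb E\big[\|e_i\|^2+B_W^2\rho_i^2\big].$$

(1) **Stability.** Softmax is 1-Lipschitz, because its Jacobian $\operatorname{diag}(p)-p^\top p$ is symmetric with eigenvalues in $[0,1]$. Thus, everywhere on $\mathcal B$,
$$\tfrac1{\sqrt2}\le\sqrt{1-1/C}=\|\operatorname{softmax}(0)-y_i\|\le\|e_i\|+B_W\rho_i.$$
It follows that
$$\|e_i\|^2+B_W^2\rho_i^2\ge\tfrac14.\tag{5}$$
So $N\ge1/4$ and $\beta\ge\beta_0$. Theorem 6 now gives (a).

(2) **Gradient norm.** Since $N\ge1/4$, we have $\sqrt N\le2N$. Since $b\ge1$,
$$\mathbb Eg_i\le\frac{\sqrt{2bN}}{B_W}\le\frac{4bN}{B_W}=\frac{\epsilon\beta}4.$$
Markov's inequality and Lemma 11 give (b).

(3) **Asymptotic form.** By the law of large numbers for the labels, $\kappa_i\le\bar\kappa:=2\sum_cs_c/\min_cs_c$ with probability $1-o(1)$. After replacing $\kappa_i$ by $\bar\kappa$ in (2), both conclusions hold with probability at least $1-\epsilon/4-o(1)$, which exceeds $1-\epsilon$ for large $n$. The walk sum in (3) is nonnegative, so adding it preserves both conclusions. $\square$

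### B.3 Remarks on the Constants

These remarks are not needed for the proof above.

*Removing $\kappa_i$ from (a).* Suppose that every entry of $Q$ is at most $d_*/n\le1/2$. Then $v_i$ is isolated with probability at least $(1-d_*/n)^n\ge e^{-2d_*}$. On that event the rows of $H_i$ are $T_k(0)x_i$, so $\rho_i\le L\|x_i\|$. Integrating (5) over the event gives
$$\mathbb E\|e_i\|^2+B_W^2L^2s_{y_i}\ge e^{-2d_*}/4.$$
Hence (a) also holds with $\kappa_i$ replaced by $1$ and $\beta$ multiplied by $e^{2d_*}$. These constants do not depend on $\Pi$.

*Dependence on $\Pi$ is necessary in (b).* Take $C=2$, $f=K=1$, the monomial basis, and all entries of $Q$ equal to $d/n$ for a fixed $d>0$. Let the feature distributions be $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, with $v_i$ in the first class. For each fixed $\sigma$, the three quantities inside the $O(\cdot)$ terms of (3) sum to at most $3+o(1)$.

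With probability tending to $de^{-2d}/2$, the component of $v_i$ is a single edge to a node $v_j$ of the second class. The gradient at $\Theta=(0,B_\Theta)$, $W=0$ then has norm $B_\Theta|x_j|/\sqrt2$. For small fixed $\epsilon$, any valid gradient bound must therefore grow with $\sigma$. Equation (19) of LW misses this dependence because its derivation replaces $\mathbb E[(A^k_{ij})^2]$ by $(\mathbb E[A^k_{ij}])^2$.

## C Generalization Error Bound

We use the Azuma–Hoeffding inequality (McDiarmid, 1989): if the $t$-th increment of a martingale $(Y_t)_{t=0}^m$ lies, given the past, in an interval of length $c_t$, then for $x>0$,
$$\mathbb P(Y_m-Y_0\ge x)\le\exp\Big(-2x^2\Big/\sum_tc_t^2\Big).$$

*Proof of Theorem 9.* Fix a graph on which $\Psi$ is $\gamma$-stable, and put $F(S)=\mathcal L_{S^c}(\tau_S)-\mathcal L_S(\tau_S)$.

(1) **Mean.** Choose $i\in S$ and $j\notin S$ uniformly. The pairs $(S,j)$ and $(S^{ij},i)$ have the same law, so
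$$\mathbb EF=\mathbb E[\ell_i(\tau_{S^{ij}})-\ell_i(\tau_S)]\le\gamma.$$

(2) **One exchange.** An exchange retains $q-1$ test nodes and $m-1$ training nodes. As losses lie in $[0,B_\ell]$, it changes $F$ by at most
$$h=\frac{(q-1)\gamma+B_\ell}q+\frac{(m-1)\gamma+B_\ell}m=2\gamma+\Big(\frac1q+\frac1m\Big)(B_\ell-\gamma).$$

(3) **Concentration.** Reveal the training nodes in random order, and let $Y_t$ be the conditional mean of $F$ after $t$ nodes. Given the first $t-1$ nodes, couple the completions for two choices $j,j'$ of the next node by transposing $j$ and $j'$. The resulting sets agree unless $j'$ is a test node in the first completion. That event has probability $q/(n-t)$, and on it the sets differ by one exchange. We may thus take
$$c_t=\frac{hq}{n-t}\le\frac{2hq}{n-t+1},\qquad\text{so that}\qquad\sum_{t=1}^mc_t^2\le4h^2\Omega.$$
With $x=h\sqrt{2\Omega\log(1/\delta)}$, we obtain $F\le\gamma+x$ with conditional probability at least $1-\delta$. The graph is one on which $\Psi$ is $\gamma$-stable with probability at least $1-\epsilon$, which completes the proof. $\square$

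## D Stability on Specialized cSBM

*Proof of Corollary 10.* Let $\omega$ be the logit of the true class minus the other logit, so that $\omega\le\sqrt2B_W\rho_i$. Then
$$\|e_i\|^2=\frac2{(1+e^{\omega})^2}\ge\tfrac12e^{-3B_W\rho_i}.$$
Jensen's inequality and Lemma 13 give $\mathbb E\|e_i\|^2\ge\frac12e^{-3B_WL\sqrt{\kappa_is}}$. The stated $\beta$ is therefore at least $\beta_0$, and Theorem 6 applies. $\square$
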